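\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Tinf}{T_{\mathrm{inf}}}
\newcommand{\TR}{T_{\mathrm{Rus}}}
\newcommand{\Kall}{K_{\mathrm{all}}}
\newcommand{\Koff}{K_{\mathrm{off}}}
\newcommand{\Obs}{\mathcal{K}}
\newcommand{\Poi}{\mathcal{P}}
\newcommand{\Fou}{\mathcal{F}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ens}[1]{\left\{#1\right\}}
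\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}
\renewcommand{\epsilon}{\varepsilon}

\title{Doubly exponential worst-case cost for the exact controllability of
one-dimensional linear hyperbolic systems between the minimal time and Russell's time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider one-dimensional first-order linear hyperbolic systems controlled from one side,
with a boundary coupling of full row rank and nonzero speeds that either coincide or never meet.
Hu and Olive proved that the minimal time $\Tinf$ for exact controllability does not depend on
the internal coupling $M$. It is often smaller than the classical time $\TR$ of Russell.
We determine the price of this gain. The largest control cost over the ball
$\norm{M}_{L^\infty}\le R$ grows exponentially in $R$ if $T\ge\TR$, and doubly exponentially if
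$\Tinf<T<\TR$. Our upper and lower bounds are uniform through the transition.
If $M$ only couples components with different speeds, the logarithm of the largest cost for
$\Tinf<T<\TR$ is of order $R^2$, up to a factor $\log^2R$. The proofs do not use compactness.
\end{abstract}

\section{Introduction and main results}

This article is about the size of the controls for the hyperbolic system
\begin{equation}\label{syst}
\left\{\begin{array}{l}
\partial_t y=\Lambda(x)\partial_x y+M(x)y,\\
y_+(t,0)=Qy_-(t,0),\quad y_-(t,1)=u(t),\\
y(0,x)=y^0(x),
\end{array}\right.
\qquad t>0,\quad x\in(0,1).
\end{equation}
The state $y=(y_+,y_-)$ takes its values in $\R^p\times\R^m$, where $p,m\ge1$ and $n=p+m$, and $u$
is the control. The matrix $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$ is Lipschitz continuous on
$[0,1]$, the internal coupling $M\in L^\infty(0,1)^{n\times n}$ is real, and $Q\in\R^{p\times m}$.
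The following assumptions are in force throughout:
\begin{gather}
\lambda_1\le\dots\le\lambda_p<0<\lambda_{p+1}\le\dots\le\lambda_n\quad\text{on }[0,1],\label{H1}\\
\text{two speeds that are equal at one point are equal on }[0,1],\label{H2}\\
\rank Q=p.\label{H3}
\end{gather}
This is the framework of \cite{HO21}. It is shown there that the system is well posed in
$L^2(0,1)^n$ and that \eqref{H3} is necessary for exact controllability.

\begin{definition}
The \emph{cost} of exact controllability in time $T>0$ is
\[
K(T,M)=\sup_{\norm{y^1}_{L^2}\le1}\ \inf\ens{\norm{u}_{L^2(0,T)},\quad
u\text{ steers \eqref{syst} from }y^0=0\text{ to }y(T)=y^1}\in(0,+\infty].
\]
\end{definition}

The cost is nonincreasing in $T$, and it is finite exactly when \eqref{syst} is exactly controllable
in time $T$. To recall when this happens, set
\[
\phi_i(x)=\int_0^x\frac{d\xi}{\abs{\lambda_i(\xi)}},\qquad T_i=\phi_i(1),\qquad \TR=T_p+T_{p+1}.
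\]
Note that $T_1\le\dots\le T_p$ and $T_{p+1}\ge\dots\ge T_n$. Controllability in time $\TR$ goes back
to Russell \cite{Rus78}, see also \cite{Li10}. Shorter times were found by Weck \cite{Wec82} for
diagonal $M$, and by Coron and Nguyen \cite{CN19,CN21a} under a condition on the minors of $Q$. Hu and
Olive \cite{HO21} settled the general case. Their canonical $UL$--decomposition provides distinct indices
$c_1,\dots,c_p\in\ens{1,\dots,m}$ such that
\begin{equation}\label{UL}
QL=UJ,\qquad J=(\delta_{c_i,j})_{1\le i\le p,\,1\le j\le m},
\end{equation}
with $L$ unit lower triangular and $U$ invertible and upper triangular. They proved that, for every $M$,
the cost $K(T,M)$ is finite if $T>\Tinf$ and infinite if $T<\Tinf$, where
\begin{equation}\label{Tinf}
\Tinf=\max\ens{T_{p+1},\ T_1+T_{p+c_1},\ \dots,\ T_p+T_{p+c_p}}.
\end{equation}
The survey \cite{HO26} describes the later developments.

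Thus $M$ has no effect on the minimal time. We ask what effect it has on the cost, once one uses the
time gained between $\Tinf$ and $\TR$. The proofs of \cite{CN19,CN21a,HO21} rest on the Fredholm
alternative or on compactness-uniqueness arguments (see \cite{DO18}), and they give no estimate in terms of the size of $M$.
As far as we know, it was not even established that the cost stays bounded on bounded sets of couplings.

For the wave equation with a potential $V$, this type of question has a long history. The cost is at most
$C\exp(C\norm{V}_\infty^{1/2})$ in one dimension \cite{Zua93}. For systems in even dimensions it can be
as large as $\exp(c\norm{V}_\infty^{2/3})$ \cite{DZZ08}. Laurent and L\'eautaud \cite{LL16} replaced the
compactness-uniqueness step by a constructive argument and obtained $C\exp(C\norm{V}_\infty)$ under
the geometric control condition, see also \cite{Yax26}. All these bounds involve a single exponential.
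It turns out that \eqref{syst} behaves differently.

Matrices are equipped with the Euclidean operator norm. We call $M$ \emph{off-diagonal} if $m_{ij}=0$
whenever $\lambda_i=\lambda_j$. For distinct speeds this only means that the diagonal of $M$ vanishes. Let
\begin{align*}
\Kall(T,R)&=\sup\ens{K(T,M),\quad \norm{M}_{\infty}\le R},\\
\Koff(T,R)&=\sup\ens{K(T,M),\quad \norm{M}_{\infty}\le R,\ M\text{ off-diagonal}}.
\end{align*}
Our main result is the following.

\begin{theorem}\label{thm main}
Assume \eqref{H1}, \eqref{H2}, \eqref{H3}, and let $T_0>\Tinf$. There exist $c,C,R_0>0$, depending only on
$\Lambda,Q,T_0$, such that for every $T\ge T_0$ and $R\ge R_0$,
\begin{equation}\label{main}
c\left(R+e^{cR(\TR-T)_+}\right)\le\log\Kall(T,R)\le C\left(R+e^{CR(\TR-T)_+}\right).
\end{equation}
\end{theorem}

Hence $e^{cR}\le\Kall(T,R)\le e^{CR}$ if $T\ge\TR$, whereas for fixed $T\in(\Tinf,\TR)$ and large $R$,
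\begin{equation}\label{double}
\exp\left(e^{cR}\right)\le\Kall(T,R)\le\exp\left(e^{CR}\right),
\end{equation}
with other constants. Off-diagonal couplings also produce a transition at $\TR$, but a milder one.

\begin{theorem}\label{thm off}
Assume \eqref{H1}, \eqref{H2}, \eqref{H3}, and let $\Tinf<T<\TR$. There exist $c,C,R_0>0$, depending only on
$\Lambda,Q,T$, such that for every $R\ge R_0$,
\[
\exp\left(cR^2\right)\le\Koff(T,R)\le\exp\left(CR^2\log^2R\right).
\]
\end{theorem}

\begin{example}
The index $c_p$ is the position of the last nonzero entry in the last row of $Q$. If the speeds are distinct, then
$\Tinf<\TR$ if, and only if, $c_p\ne1$. This holds for almost every $Q$ when $m\ge\max(p,2)$.
For instance, $\Lambda=\diag(-1,1,2)$ and $Q=(0\ \ 1)$ give $\Tinf=3/2$ and $\TR=2$.
\end{example}

\begin{remark}
Assume $\Tinf<\TR$ and fix a large enough constant $C_1$. By \eqref{main}, the infimum $T(R)$ of the times
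for which $\Kall(T,R)\le e^{C_1R}$ satisfies, for large $R$,
\[
c\,\frac{\log R}{R}\le\TR-T(R)\le C\,\frac{\log R}{R}.
\]
So, with an exponential budget, Russell's time is asymptotically the best one that can be guaranteed.
\end{remark}

\begin{remark}\label{rem examples}
The couplings that give the lower bound in \eqref{double} are quite tame. They are triangular, their
diagonal is a nonpositive damping term, and their other entries are $O(e^{-cR})$. If $\Lambda$ is smooth, then
\eqref{double} remains true with the $C^k$ norm in place of the $L^\infty$ norm, for any fixed $k$.
\end{remark}

\begin{remark}\label{rem null}
Under the same assumptions, \eqref{double} and Theorem \ref{thm off} also hold for the cost of null
controllability, that is, of steering the unit ball of $L^2(0,1)^n$ to zero. This and Remark
\ref{rem examples} are proved in Section \ref{sect low end}.
\end{remark}

\begin{remark}
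Apart from well-posedness and duality, our upper bounds borrow only \eqref{UL} from \cite{HO21}. They therefore
give a new proof of exact controllability for $T>\Tinf$, without compactness or backstepping.
We do not know whether a logarithmic factor is really needed in Theorem \ref{thm off}, nor whether
constant matrices $M$ can have a doubly exponential cost.
\end{remark}

The plan is as follows. Section \ref{sect adj} introduces the adjoint system and the energy
estimates. The upper bounds are proved in Section \ref{sect up} and the lower bounds in Section
\ref{sect low}. Two technical lemmas are proved in the appendices.

\section{The adjoint system}\label{sect adj}

Let $\abs{\Lambda}=\diag(\abs{\lambda_1},\dots,\abs{\lambda_n})$. The adjoint semigroup of \eqref{syst} solves
$\partial_tz=-\partial_x(\Lambda z)+M^*z$, see \cite[Section 2]{HO21}. For the unknown $w=\abs{\Lambda}z$, the
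adjoint system reads
\begin{equation}\label{adj}
\left\{\begin{array}{l}
\partial_tw+\Lambda(x)\partial_xw=N(x)w,\\
w_+(t,1)=0,\quad w_-(t,0)=Q^*w_+(t,0),\\
w(0,x)=w^0(x),
\end{array}\right.
\qquad N=\abs{\Lambda}M^*\abs{\Lambda}^{-1}.
\end{equation}
The observation is $o(t)=w_-(t,1)$. Let $\Obs(T,N)\in(0,+\infty]$ be the best constant in
\begin{equation}\label{obs}
\norm{w^0}_{L^2(0,1)}\le\Obs(T,N)\norm{o}_{L^2(0,T)}.
\end{equation}
Since the coefficients are real, we may allow complex data in \eqref{obs}. By density it is enough to consider $H^1$ data
that satisfy the boundary conditions. For those, $w\in C^1([0,\infty);L^2)\cap C^0([0,\infty);H^1)$.

Fix $\Gamma\ge1$ such that, on $[0,1]$,
\begin{equation}\label{Gamma}
\Gamma^{-1}\le\abs{\lambda_i}\le\Gamma,\qquad
\abs{\lambda_i-\lambda_j}\ge\Gamma^{-1}\quad\text{unless }\lambda_i=\lambda_j.
\end{equation}
In this section, $c$ and $C$ are positive constants depending only on $Q$ and $\Gamma$. By duality
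(see e.g.\ \cite[Section 2.3]{Cor07}), $K(T,M)$ is the best constant in \eqref{obs} with $z(0)$ in place of $w^0$.
Hence
\[
c\,\Obs(T,N)\le K(T,M)\le C\,\Obs(T,N),\qquad c\norm{M}_\infty\le\norm{N}_\infty\le C\norm{M}_\infty.
\]
Moreover, $N$ is off-diagonal if, and only if, $M$ is. From now on we work with \eqref{adj}.

Suppose that $w$ satisfies the equation in \eqref{adj} for $0<x<x_*\le 1$, and the boundary condition at $x=0$.
Then we have the usual energy estimate
\begin{equation}\label{energy}
\norm{w(t)}_{L^2(0,x_*)}+\norm{w_-(\cdot,x_*)}_{L^2(0,t)}
\le Ce^{C\norm{N}_\infty t}\left(\norm{w(0)}_{L^2(0,x_*)}+\norm{w_+(\cdot,x_*)}_{L^2(0,t)}\right).
\end{equation}
It is obtained by differentiating $\sum_i\mu_i\int_0^{x_*}\abs{w_i}^2/\abs{\lambda_i}\,dx$, with $\mu_i=1+\norm{Q}^2$
for $i\le p$ and $\mu_i=1$ for $i>p$.

The next lemma is the classical argument that exchanges the roles of $t$ and $x$ (see \cite{Rus78,Li10}), stopped
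at a point $x_*$.

\begin{lemma}\label{lem side}
Let $\ell\ge0$, and set $t_0(x)=T_p-\phi_p(x)$ and $t_1(x)=T_p+\phi_{p+1}(x)-\ell$. Let $x_*\in[0,1]$ satisfy
$t_0(x_*)\le t_1(x_*)$. If $w$ solves \eqref{adj} and $\delta=\norm{o}_{L^2(0,\TR-\ell)}$, then
\begin{align}
\norm{w(\cdot,x_*)}_{L^2(t_0(x_*),t_1(x_*))}&\le Ce^{C\norm{N}_\infty}\delta,\label{side1}\\
\norm{w^0}_{L^2(0,1)}&\le Ce^{C\norm{N}_\infty}\left(\delta+\norm{w(t_0(x_*))}_{L^2(0,x_*)}\right).\label{side2}
\end{align}
In particular, taking $\ell=x_*=0$,
\begin{equation}\label{russell}
\Obs(\TR,N)\le Ce^{C\norm{N}_\infty}.
\end{equation}
\end{lemma}

\begin{proof}
~
\begin{enumerate}[1)]
\item For $x\in[x_*,1]$ let $\mathcal{I}(x)=\int_{t_0(x)}^{t_1(x)}\abs{w(t,x)}^2dt$, so that $\mathcal{I}(1)=\delta^2$.
The equation gives
\[
\mathcal{I}'\ge\sum_{i=1}^n\left(\frac1{\lambda_{p+1}}-\frac1{\lambda_i}\right)\abs{w_i(t_1(x),x)}^2
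+\sum_{i=1}^n\left(\frac1{\lambda_i}-\frac1{\lambda_p}\right)\abs{w_i(t_0(x),x)}^2-C\norm{N}_\infty\mathcal{I}.
\]
By \eqref{H1} all the coefficients in the two sums are nonnegative. In the second sum they are at least $c$ for $i>p$.
Gronwall's lemma yields
\begin{equation}\label{flux}
\mathcal{I}(x_*)+\int_{x_*}^1\abs{w_-(t_0(x),x)}^2dx\le Ce^{C\norm{N}_\infty}\delta^2,
\end{equation}
which contains \eqref{side1}.

\item Let $X$ be the inverse function of $t_0$, so that $X(0)=1$ and $X'=\lambda_p(X)$. By \eqref{H3} there is $\mu>0$
with $\mu\abs{Q^*v}^2\ge\abs{v}^2$ for all $v$. Take $\mu_i=1$ for $i\le p$ and $\mu_i=\mu$ for $i>p$, and set
$\mathcal{E}(t)=\sum_i\mu_i\int_0^{X(t)}\abs{w_i}^2/\abs{\lambda_i}\,dx$. Then
\[
\mathcal{E}'\ge\mu\abs{w_-(t,0)}^2-\abs{w_+(t,0)}^2
+\sum_{i=1}^n\mu_i\frac{\lambda_p-\lambda_i}{\abs{\lambda_i}}\abs{w_i(t,X(t))}^2-C\norm{N}_\infty\mathcal{E}.
\]
The contribution of $x=0$ and the terms with $i\le p$ are nonnegative. Thus
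$\mathcal{E}'\ge-C\abs{w_-(t,X(t))}^2-C\norm{N}_\infty\mathcal{E}$. Integrating over $(0,t_0(x_*))$ and using \eqref{flux},
we get \eqref{side2}.\qedhere
\end{enumerate}
\end{proof}

Finally, we recall a change of unknown from \cite{HO21}. Let $\Psi(x)$ be Lipschitz continuous, invertible and block
diagonal with respect to the groups of equal speeds, with $\Psi(0)=\Id$. It commutes with $\Lambda$. Therefore
$\widetilde w$ solves \eqref{adj} with the coupling $\widetilde N$ if, and only if, $w=\Psi\widetilde w$ solves it with
\begin{equation}\label{gauge}
N=\Lambda\Psi'\Psi^{-1}+\Psi\widetilde N\Psi^{-1}.
\end{equation}

\section{Upper bounds}\label{sect up}

Both upper bounds will be deduced from the following estimate.

\begin{theorem}\label{thm up}
Let $\epsilon\in(0,1]$. There exists $C>0$, depending only on $Q,\Gamma,\epsilon$, such that for every $R\ge2$
and every off-diagonal $N$ with $\norm{N}_\infty\le R$,
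\[
\Obs(\Tinf+2\epsilon,N)\le\exp\left(CR^2\log^2R\right).
\]
\end{theorem}

Until the end of its proof, and in Appendix \ref{app CK}, we set $T=\Tinf+2\epsilon$, and $c,C$ depend only on
$Q,\Gamma,\epsilon$.

\subsection{Idea of the proof and preliminary results}

To a solution of \eqref{adj} we attach two entire functions $F_+$ and $F_-$, which describe its future and its past.
The first is bounded in right half-planes and the second in left half-planes. If $N=0$ and $o=0$ on $(0,T)$, then
$F_+=e^{2\epsilon s}F_-$, and this forces both to vanish. In general the relation between $F_+$ and $F_-$ involves the
transfer matrix of the system. After normalization, this matrix is close to the identity outside a set of frequencies of measure
$O(R^2\log^2R)$. We do not know where this set lies, but a maximum principle shows that its position does not matter.

Fix $w^0\in H^1(0,1)^n$ satisfying the boundary conditions. For $s\in\C$, define the matrices $Y$, $E$, $W$ by
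\[
\partial_xY=Y\Lambda^{-1}(s-N),\quad Y(0,s)=\Id,\qquad
E(x,s)=\exp\left(s\int_0^x\Lambda^{-1}\right),\qquad W(s)=Y(1,s)E(1,s)^{-1}.
\]
We have $E(1,s)=\diag(e^{-sT_1},\dots,e^{-sT_p},e^{sT_{p+1}},\dots,e^{sT_n})$, and we write $E_-(s)$ for its
lower $m\times m$ block.

By \eqref{energy}, there is $0<\sigma_0\le CR$ such that the Laplace transforms $\hat w(s,\cdot)$ and $\hat o(s)$ converge for
$\re s\ge\sigma_0$, with $e^{-\sigma_0t}o\in L^1(0,\infty)\cap L^2(0,\infty)$. From
$s\hat w+\Lambda\partial_x\hat w=N\hat w+w^0$ we get $\partial_x(Y\hat w)=Y\Lambda^{-1}w^0$. Using \eqref{UL}, introduce
the $m\times n$ matrix
\[
\Pi=L^*\begin{pmatrix}-Q^*&\Id\end{pmatrix}=\begin{pmatrix}-J^*U^*&L^*\end{pmatrix}.
\]
The boundary condition at $x=0$ gives $\Pi\hat w(s,0)=0$. Hence, for $\re s\ge\sigma_0$,
\begin{equation}\label{laplace}
\Pi Y(1,s)\begin{pmatrix}0\\ \hat o(s)\end{pmatrix}=\Pi g(s),\qquad
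g(s)=\int_0^1Y(x,s)\Lambda(x)^{-1}w^0(x)\,dx.
\end{equation}

Let $d_j=T_i$ if $j=c_i$, and $d_j=0$ if $j\notin\ens{c_1,\dots,c_p}$. Then \eqref{Tinf} reads
$\Tinf=\max_j(d_j+T_{p+j})$. Set $D(s)=\diag(e^{sd_1},\dots,e^{sd_m})$ and
\[
A=D\,\Pi W\begin{pmatrix}0\\ (L^*)^{-1}\end{pmatrix}D^{-1},\qquad
B=D\left(\Id-J^*J-\Pi W\begin{pmatrix}(U^*)^{-1}J\\ 0\end{pmatrix}\right)D^{-1}.
\]
These $m\times m$ matrices are affine in $W$, and both equal $\Id$ when $W=\Id$. With $f=D\Pi g$ and $V=DL^*E_-$,
the identity \eqref{laplace} becomes
\begin{equation}\label{fAVo}
f=AV\hat o,\qquad\re s\ge\sigma_0.
\end{equation}
The $(j,k)$ entry of $V$ is a multiple of $e^{s(d_j+T_{p+k})}$, and it vanishes unless $k\ge j$. In that case
$T_{p+k}\le T_{p+j}$. Consequently,
\begin{equation}\label{Vbound}
\norm{V(s)}\le Ce^{\Tinf\re s},\qquad\norm{V(s)^{-1}}\le C,\qquad\re s\ge0.
\end{equation}
We can now define the entire functions
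\begin{equation}\label{defF}
\begin{gathered}
a=\det A,\qquad b=\det B,\qquad r(s)=V(s)\int_0^Te^{-st}o(t)\,dt,\\
F_+=e^{2\epsilon s}\left(\adj(A)f-a\,r\right),\qquad F_-=\adj(B)f,
\end{gathered}
\end{equation}
where $\adj$ denotes the adjugate matrix. By \eqref{fAVo},
\begin{equation}\label{future}
F_+(s)=e^{2\epsilon s}a(s)V(s)\int_T^\infty e^{-st}o(t)\,dt,\qquad\re s\ge\sigma_0.
\end{equation}
We write $[F]_\sigma$ for the $L^2$ norm of $F$ on the line $\re s=\sigma$. In the next lemma only $\tau$ is
quantified. The other bounds may depend on $N$ and $w^0$.

\begin{lemma}\label{lem entire}
~
\begin{enumerate}[(i)]
\item There is $0<\tau\le C$ such that $e^{-\tau\abs{\re s}}F(s)$ is bounded on $\C$ for $F\in\ens{a,b,F_+,F_-}$.
\item The functions $a$ and $F_+$ are bounded in every right half-plane. The functions $b$ and $F_-$ are bounded in every
left half-plane.
\item The norms $[F_\pm]_\sigma$ are finite. Moreover, $[F_+]_\sigma$ is nonincreasing and $[F_-]_\sigma$ is nondecreasing
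in $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
~
\begin{enumerate}[1)]
\item Gronwall's lemma gives $\norm{Y(x,s)}\le e^{\Gamma\abs{\re s}+CR}$, and (i) follows from the definitions. It is
therefore enough to prove each statement of (ii) in one half-plane.

\item We use exterior powers, as is customary in scattering theory (see e.g.\ \cite{BDT88}). For $x\le x'$ let
$Y_{x,x'}=Y(x,s)^{-1}Y(x',s)$. As a function of $x'$, $\wedge^kY_{x,x'}$ solves a linear differential equation. Its
matrix is the sum of a matrix of norm at most $CR$ and of a diagonal matrix with entries $s\sum_{i\in I}1/\lambda_i$,
where $\abs{I}=k$. Thus, for every $k\ge0$,
\[
\norm{\wedge^kY_{x,x'}}\le\exp\left(CR+\int_x^{x'}\sum_{i=1}^n\left(\frac{\re s}{\lambda_i}\right)_+\right).
\]
Write $Y_1=Y(1,s)=Y_{0,x}Y_{x,1}$. For $v,v_1,\dots,v_k\in\C^n$ we have
\[
Y(x,s)v\wedge Y_1v_1\wedge\dots\wedge Y_1v_k
=\left(\wedge^{k+1}Y_{0,x}\right)\left(v\wedge\left(\wedge^kY_{x,1}\right)(v_1\wedge\dots\wedge v_k)\right).
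\]
Take $v=\Lambda(x)^{-1}w^0(x)$ and integrate in $x$. For bounded $v_1,\dots,v_k$ we obtain
\begin{equation}\label{wedge}
\abs{Y_1v_1\wedge\dots\wedge Y_1v_k}+\abs{g\wedge Y_1v_1\wedge\dots\wedge Y_1v_k}=
\begin{cases}
O\left(\abs{e^{s(T_{p+1}+\dots+T_n)}}\right)&\text{if }\re s\ge0,\\
O\left(\abs{e^{-s(T_1+\dots+T_p)}}\right)&\text{if }\re s\le0.
\end{cases}
\end{equation}

\item The function $a$ is $e^{-s(T_{p+1}+\dots+T_n)}$ times the determinant of the last $m$ columns of $\Pi Y_1$. By
\eqref{wedge} it is bounded for $\re s\ge0$. Since $T=\Tinf+2\epsilon$, it follows from \eqref{Vbound} and \eqref{future} that
$F_+$ is bounded for $\re s\ge\sigma_0$.

\item Let $B_0=D^{-1}BD$. If $j\notin\ens{c_1,\dots,c_p}$, the $j$-th column of $B_0$ is the basis vector $e_j$. Its
$c_i$-th column is $e^{sT_i}\Pi Y_1v_i(s)$, where
\[
v_i(s)=-e^{-sT_i}E(1,s)^{-1}\begin{pmatrix}(U^*)^{-1}e_i\\ 0\end{pmatrix}.
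\]
As $(U^*)^{-1}$ is lower triangular, the nonzero entries of $v_i(s)$ are multiples of $e^{s(T_k-T_i)}$ with $i\le k\le p$.
They are bounded for $\re s\le0$.

Now $b=\det B_0$. By Cramer's rule, the $j$-th entry of $F_-=D\adj(B_0)\Pi g$ is $e^{sd_j}$ times the determinant of $B_0$ with its
$j$-th column replaced by $\Pi g$. The factor $e^{sd_j}$ is exactly the one carried by the removed column.
So each of these functions is $e^{s(T_1+\dots+T_p)}$ times a fixed linear form evaluated at one of the products in
\eqref{wedge}. They are thus bounded for $\re s\le0$, and (ii) is proved.

\item By \eqref{fAVo} and \eqref{defF}, $[F_\pm]_{\sigma_0}$ is finite. By (i) and the Paley--Wiener theorem,
$F_\pm(s)=\int_{-\tau}^\tau e^{-st}\varphi_\pm(t)\,dt$ with $\varphi_\pm\in L^2$. By (ii), $\varphi_+$ is supported in $[0,\tau]$
and $\varphi_-$ in $[-\tau,0]$. Plancherel's theorem gives (iii).\qedhere
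\end{enumerate}
\end{proof}

The quantitative input is the next lemma, whose proof is given in Appendix \ref{app CK}. It is the only place where we use
that $N$ is off-diagonal. For $\xi\in\R$, let
\[
h(\xi)=\max_{s=\pm1+i\xi}\ \log\left(1+\max\ens{\norm{A(s)-\Id},\norm{B(s)-\Id}}\right).
\]

\begin{lemma}\label{lem CK}
Let $\kappa=\epsilon/(20m)$. Then $\displaystyle\int_{\ens{h>\kappa}}h(\xi)\,d\xi\le CR^2\log^2R$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm up}}

Let $\Poi_y$ be the convolution with the Poisson kernel $y/(\pi(\xi^2+y^2))$. We use repeatedly that a subharmonic function
which is bounded above on a closed half-plane is at most the Poisson integral of its boundary values. Step 4 below is
inspired by the harmonic measure proof of the Logvinenko--Sereda theorem (see \cite{HJ94}).

\begin{enumerate}[1)]
\item By Lemma \ref{lem CK} we can choose $H$ with $\max(R,\sigma_0)\le H\le CR^2\log^2R$ and
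$\int_{\ens{h>\kappa}}h\le\kappa H$. Then
\begin{equation}\label{density}
\abs{\ens{h>\kappa}}\le H,\qquad\Poi_Hh\le2\kappa\quad\text{on }\R.
\end{equation}

\item We first deal with the zeros of $a$ and $b$. On the line $\re s=1$, the eigenvalues of $A$ lie within $e^h-1$ of $1$, so that
$\log(1+\abs{a-1})\le mh$. The left-hand side is bounded and subharmonic for $\re s\ge1$. Hence, by \eqref{density},
\begin{equation}\label{afar}
\abs{a(1+H+i\xi)-1}\le e^{2m\kappa}-1\le3m\kappa\le\tfrac12,\qquad\xi\in\R.
\end{equation}
It follows that
\[
-6m\kappa\le\log\abs{a(1+H+i\,\cdot)}\le\Poi_H\log\abs{a(1+i\,\cdot)}.
\]
Since $\log^+\abs{a(1+i\,\cdot)}\le mh$, we get $\Poi_H\log^+(1/\abs{a(1+i\,\cdot)})\le8m\kappa$. The same argument
applies to $b$ in $\re s\le-1$. Define
\[
h_+=mh+\log^+\frac1{\abs{a(1+i\,\cdot)}},\qquad h_-=mh+\log^+\frac1{\abs{b(-1+i\,\cdot)}}.
\]
Where $h\le\kappa$, both determinants are within $3m\kappa$ of $1$, so $h_\pm\le7m\kappa$. As $10m\kappa=\epsilon/2$, we have shown that
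\begin{equation}\label{hpm}
\Poi_Hh_\pm\le\epsilon/2\quad\text{on }\R,\qquad h_\pm\le\epsilon/2\quad\text{on }\ens{h\le\kappa}.
\end{equation}

\item On the lines $\re s=\pm1$, the norms of $A$ and $B$ are at most $e^h$, and those of their adjugates are at most $e^{(m-1)h}$.
Outside the isolated zeros of $a$ and $b$, \eqref{defF} gives
\[
f=A\left(a^{-1}e^{-2\epsilon s}F_++r\right)=b^{-1}BF_-.
\]
We insert the first expression in the definition of $F_-$ and the second in that of $F_+$. This yields, almost everywhere,
\begin{equation}\label{loop}
\begin{aligned}
\abs{F_-}&\le e^{h_+}\left(e^{-2\epsilon}\abs{F_+}+\abs{r}\right)&&\text{on }\re s=1,\\
\abs{F_+}&\le e^{h_-}\left(e^{-2\epsilon}\abs{F_-}+\abs{r}\right)&&\text{on }\re s=-1.
\end{aligned}
\end{equation}
Fix any $\delta>\norm{o}_{L^2(0,T)}$. On both lines, the $L^\infty$ and $L^2$ norms of $r$ are at most $C\delta$.

\item We now bound $F_\pm$ pointwise. Choose $0<\delta_1\le C\delta$ such that
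$\abs{r}\le(e^{-\epsilon}-e^{-2\epsilon})\delta_1$ on both lines. There we have
$e^{-2\epsilon}\abs{F_\pm}+\abs{r}\le e^{-\epsilon}\max(\abs{F_\pm},\delta_1)$. Consider the bounded functions
\[
v_+(\xi)=\log^+\frac{\abs{F_+(-1+i\xi)}}{\delta_1},\qquad v_-(\xi)=\log^+\frac{\abs{F_-(1+i\xi)}}{\delta_1}.
\]
By subharmonicity and Lemma \ref{lem entire} (ii),
\begin{equation}\label{subh}
\log^+\frac{\abs{F_\pm(\pm(y-1)+i\xi)}}{\delta_1}\le\Poi_yv_\pm(\xi),\qquad y>0.
\end{equation}
Combining \eqref{loop} with \eqref{subh} for $y=2$, we find
\begin{equation}\label{obstacle}
v_\mp\le\left(\Poi_2v_\pm+h_\pm-\epsilon\right)_+.
\end{equation}
Let $S=\max_\pm\sup v_\pm$ and $S_H=\max_\pm\sup\Poi_Hv_\pm$. We claim that $S\le2\tau H$, and we may assume $S>0$.
Distinguishing the points where $v_\mp=0$ from those where $0<v_\mp\le S$, we deduce from \eqref{obstacle} that
\[
\left(1+\frac{\epsilon}{S}\right)v_\mp\le\Poi_2v_\pm+h_\pm.
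\]
We apply $\Poi_H$, which commutes with $\Poi_2$, and take the supremum. By \eqref{hpm} this gives
$(1+\epsilon/S)S_H\le S_H+\epsilon/2$, that is,
\[
S_H\le S/2.
\]
Then \eqref{subh} shows that $\abs{F_+}\le\delta_1e^{S/2}$ on $\re s=H-1$. By Lemma \ref{lem entire} (i), $e^{\tau s}F_+$ is bounded for
$\re s\le H-1$. The maximum principle gives $\abs{F_+}\le\delta_1e^{S/2+\tau H}$ on $\re s=-1$. The same bound holds for $F_-$ on
$\re s=1$. Hence $S\le S/2+\tau H$, which proves the claim.

\item We pass to $L^2$ bounds. On $\ens{h\le\kappa}$ we use \eqref{loop} and \eqref{hpm}. On $\ens{h>\kappa}$, which has measure at most
$H$, we use the bound $\delta_1e^{2\tau H}$ of Step 4. We obtain
\[
[F_-]_1\le e^{-\epsilon}[F_+]_1+e^{CH}\delta,\qquad[F_+]_{-1}\le e^{-\epsilon}[F_-]_{-1}+e^{CH}\delta.
\]
By Lemma \ref{lem entire} (iii), $[F_+]_1\le[F_+]_{-1}<\infty$ and $[F_-]_{-1}\le[F_-]_1<\infty$. Adding the two inequalities and
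absorbing, we conclude that
\[
[F_+]_{1+H}\le[F_+]_{-1}\le e^{CH}\delta.
\]

\item On the line $\re s=1+H$ we have $\abs{a}\ge1/2$ by \eqref{afar}. Therefore \eqref{future}, \eqref{Vbound} and Plancherel's
theorem give
\[
\int_T^\infty e^{-2(1+H)t}\abs{o(t)}^2dt\le C[F_+]_{1+H}^2\le e^{CH}\delta^2.
\]
Thus $\norm{o}_{L^2(0,\TR)}\le e^{CH}\delta$, and \eqref{russell} yields $\norm{w^0}_{L^2(0,1)}\le e^{CH}\delta$. It remains to let
$\delta$ decrease to $\norm{o}_{L^2(0,T)}$.\qed
\end{enumerate}

\subsection{Proof of the upper bounds in Theorems \ref{thm main} and \ref{thm off}}

The upper bound in Theorem \ref{thm off} follows at once from Theorem \ref{thm up}. We turn to Theorem \ref{thm main}.

\begin{enumerate}[1)]
\item Let $N$ be arbitrary. Let $N^d$ be obtained by keeping only the entries $n_{ij}$ with $\lambda_i=\lambda_j$, and solve
$\Psi'=\Lambda^{-1}N^d\Psi$, $\Psi(0)=\Id$. Then $\norm{\Psi^{\pm1}}_\infty\le e^{C\norm{N}_\infty}$, and \eqref{gauge} holds with the
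off-diagonal matrix $\widetilde N=\Psi^{-1}(N-N^d)\Psi$. Since $\|\widetilde N\|_\infty\le Ce^{C\norm{N}_\infty}$, Theorem \ref{thm up} gives
\begin{equation}\label{general}
\Obs(\Tinf+2\epsilon,N)\le\exp\left(Ce^{C\norm{N}_\infty}\right),\qquad C=C(Q,\Gamma,\epsilon).
\end{equation}

\item From now on the constants depend on $\Lambda,Q,T_0$. Let $R\ge1$ and $\norm{N}_\infty\le CR$. If $T\ge\TR$, the result follows from
\eqref{russell}. Assume then that $\ell=\TR-T>0$, so that $\Tinf<\TR$. Let $\TR(x)$ and $\Tinf(x)$ be defined like $\TR$ and $\Tinf$, with
$\phi_i(x)$ in place of $T_i$. The difference $\TR(x)-\Tinf(x)$ is the minimum of $\phi_p(x)$ and of the functions
\[
(\phi_p-\phi_i)(x)+(\phi_{p+1}-\phi_{p+c_i})(x),\qquad1\le i\le p.
\]
By \eqref{H1} and \eqref{H2}, each of the two terms is either zero or has a positive derivative on $[0,1]$. They are not both zero,
because $\Tinf<\TR$. So there is $\epsilon_0\in(0,1]$ such that
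\[
\TR(x)-\Tinf(x)\ge4\epsilon_0x,\qquad x\in[0,1].
\]
If $\ell\ge2\epsilon_0$, the result follows from \eqref{general} with $2\epsilon=\min(2,T_0-\Tinf)$.

\item If $\ell<2\epsilon_0$, we use Lemma \ref{lem side} with $x_*=\ell/(2\epsilon_0)$. Writing $t_0,t_1$ for $t_0(x_*),t_1(x_*)$, we have
\begin{equation}\label{window}
t_1-t_0=\TR(x_*)-\ell\ge\Tinf(x_*)+2\epsilon_0x_*.
\end{equation}
On $(t_0,t_1)\times(0,x_*)$, split $w=w^{(1)}+w^{(2)}$, where both terms satisfy the equation and the boundary condition at $x=0$, and
\[
w^{(1)}(t_0,\cdot)=0,\qquad w^{(1)}_+(\cdot,x_*)=w_+(\cdot,x_*).
\]
By \eqref{side1} and \eqref{energy}, we have $\|w^{(2)}_-(\cdot,x_*)\|_{L^2(t_0,t_1)}\le e^{CR}\delta$, where $\delta=\norm{o}_{L^2(0,T)}$.

The function $w^{(2)}(t_0+x_*t,x_*x)$ solves \eqref{adj} with the speeds $\Lambda(x_*x)$ and the coupling $x_*N(x_*x)$. These speeds satisfy
\eqref{Gamma} with the same $\Gamma$, and the corresponding time \eqref{Tinf} is $\Tinf(x_*)/x_*$. Both sides of \eqref{obs} scale in the same way.
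So \eqref{window} and \eqref{general}, with $\epsilon=\epsilon_0$, give
\[
\norm{w(t_0)}_{L^2(0,x_*)}\le\exp\left(Ce^{CRx_*}\right)e^{CR}\delta.
\]
Together with \eqref{side2}, this proves that $\Obs(T,N)\le\exp\left(CR+Ce^{CR\ell}\right)$.\qed
\end{enumerate}

\section{Lower bounds}\label{sect low}

In this section the constants depend only on $\Lambda$ and $Q$, unless $T$ is said to be fixed.

\subsection{An almost invisible solution}

We send a wave packet along the slowest incoming component $w_p$. After reflection at $x=0$, it is observed early only because of the
fast outgoing components. We use $N$ to make a copy of the packet in $w_{p+1}$ shortly before the reflection, and then use this copy to cancel
the fast components.

Internal couplings are known to hide a wave completely when two speeds agree on a subinterval \cite[Appendix C]{HO21}, or when $M$
depends on time \cite{CN21b}. Here this is impossible for $T>\Tinf$. However, we can cancel with exponential accuracy on a wide band of
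frequencies. To keep the coefficients small we use chirps, as in radar pulse compression \cite{KPDA60}. We write
$\Fou k(\xi)=\int e^{-i\xi t}k(t)\,dt$. The following lemma is proved in Appendix \ref{app chirp}.

\begin{lemma}\label{lem chirp}
There are absolute constants $c,C,\omega_0>0$ such that the following holds for $\omega\ge\omega_0$.
\begin{enumerate}[(i)]
\item For $0<\abs{\beta}\le1/40$ there is a real function $k^\beta\in C_c^\infty(-1,1)$ such that $|\Fou k^\beta|\le3$ on $\R$,
\[
\abs{\Fou k^\beta(\xi)-e^{i\beta\xi^2/\omega}}\le e^{-c\omega}\quad\text{on }[2\omega,4\omega],\qquad
\|k^\beta\|_\infty\le C\min\left(\omega,\frac{\sqrt\omega}{\abs{\beta}}\right),
\]
and $\|k^\beta\|_{C^d}\le C_d\,\omega^{d+1}$ for every $d$, where $C_d$ depends only on $d$.
\item There is a complex function $f_0\in C_c^\infty(-1,1)$ such that $\norm{f_0}_{L^2}=1$ and
$\norm{\Fou f_0}_{L^2(\R\setminus[2\omega,4\omega])}\le e^{-c\omega}$.
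\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop low}
There exist $\ell_0,\omega_1,c,C>0$ with the following property. For every $\ell\in(0,\ell_0]$ and $\omega\ge\omega_1$, there are a real,
off-diagonal, lower triangular coupling $\widetilde N$ with
\begin{equation}\label{Nsize}
\|\widetilde N\|_\infty\le C\min\left(\frac{\omega}{\ell},\frac{\sqrt\omega}{\ell^2}\right),
\end{equation}
and a solution $w$ of \eqref{adj} for this coupling such that, with $T'=\TR-2\ell$,
\[
\norm{w_p(0)}_{L^2(0,1)}\ge c,\qquad\norm{w_{p+1}(T')}_{L^2(0,1)}\ge c,\qquad\norm{o}_{L^2(0,T')}\le Ce^{-c\omega}.
\]
\end{proposition}

\begin{proof}
~
\begin{enumerate}[1)]
\item We begin with the geometry. Call $j\in\ens{1,\dots,m}$ \emph{fast} if $\lambda_{p+j}\ne\lambda_{p+1}$, and \emph{slow} otherwise. Set
\[
\theta_1=\phi_{p+1}+\phi_p,\qquad\theta_j=\phi_{p+1}-\phi_{p+j}\quad(j\text{ fast}).
\]
These functions vanish at $0$ and have positive derivatives. Choose $\ell_0$ such that $3\ell_0$ is smaller than $T_p$, $T_{p+1}$ and all the
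$\theta_j(1)$. Let $\eta=\ell/(4\Gamma^2)\le\ell/4$, and define $x_1$ by $\phi_{p+1}(x_1)=\ell$. By \eqref{Gamma}, $\phi_i(x_1)\ge4\eta$ for all $i$. Hence
\begin{equation}\label{separ}
\theta_j(x_1)<\ell-\eta<\ell+\eta<\theta_1(x_1)\qquad(j\text{ fast}).
\end{equation}
For fast $j$, let $r_j$ be the largest integer $r$ with $r\ell+\eta<\theta_j(1)$. Then
\begin{equation}\label{rj}
1\le r_j\le T_{p+1}/\ell,\qquad r_j\ell\ge\theta_j(1)-\ell-\eta.
\end{equation}

\item Let $\beta_0=\ell/(40T_{p+1})$. For integers $r$ with $1\le\abs{r}\le T_{p+1}/\ell$, put
\[
k_r(t)=\frac1\eta\,k^{r\beta_0}\left(\frac{t-r\ell}{\eta}\right),\qquad
f(t)=\frac1{\sqrt\eta}\,f_0\left(\frac{t-T_p+\eta}{\eta}\right).
\]
The function $k_r$ is supported in $(r\ell-\eta,r\ell+\eta)$, and $f$ in $(T_p-2\eta,T_p)$. On the band
$\mathcal{B}=[2\omega/\eta,4\omega/\eta]$ we have
\begin{equation}\label{Z}
\abs{\Fou k_r-Z^r}\le e^{-c\omega},\qquad Z(\xi)=\exp\left(i\beta_0\eta^2\xi^2/\omega-i\ell\xi\right).
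\end{equation}
Also $\abs{\Fou k_r}\le3$ everywhere, $\norm{f}_{L^2}=1$, and $\norm{\Fou f}_{L^2(\R\setminus\mathcal{B})}\le e^{-c\omega}$.

Let $(q_1,\dots,q_m)$ be the last row of $Q$. Set $\alpha=1+2\abs{q_1}$ and $\rho=-q_1/\alpha$, so that $\abs{\rho}\le1/2$. We define
\begin{align*}
\widetilde n_{p+1,p}&=\alpha\,\lambda_{p+1}\,\theta_1'\,k_{-1}(-\theta_1),\\
\widetilde n_{p+j,p+1}&=-\frac{q_j}{\alpha}\,\lambda_{p+j}\,\theta_j'\sum_{r=1}^{r_j}\rho^{r-1}k_r(\theta_j)\qquad(j\text{ fast}),
\end{align*}
with $\rho^0=1$. All the other entries of $\widetilde N$ are zero. Lemma \ref{lem chirp} gives \eqref{Nsize}. By \eqref{separ}, the first entry is
supported in $(0,x_1)$ and the others in $(x_1,1)$.

\item We look for $w$ in the form
\[
w_i=0\quad(i<p),\qquad w_p(t,x)=f(t+\phi_p(x)),\qquad w_{p+j}(t,x)=g_j(t-\phi_{p+j}(x),x).
\]
Then $w_+(t,1)=0$ for $t\ge0$, and $\norm{w_p(0)}_{L^2}\ge c$. The boundary condition at $x=0$ means that $g_j(\cdot,0)=q_jf$. The equations
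mean that $\partial_xg_j=0$ for slow $j\ne1$, and that
\begin{align*}
\partial_xg_1(t,x)&=\alpha\,\theta_1'(x)\,k_{-1}(-\theta_1(x))\,f(t+\theta_1(x)),\\
\partial_xg_j(t,x)&=-\frac{q_j}{\alpha}\,\theta_j'(x)\sum_{r=1}^{r_j}\rho^{r-1}k_r(\theta_j(x))\,g_1(t-\theta_j(x),x)\qquad(j\text{ fast}).
\end{align*}
We define the $g_j$ by integrating in $x$. In view of the supports, $g_1(\cdot,x)=G$ for $x\ge x_1$, where
\[
G=q_1f+\alpha\,k_{-1}*f,
\]
and, for fast $j$,
\[
g_j(\cdot,1)=q_j\left(f-\frac1\alpha\sum_{r=1}^{r_j}\rho^{r-1}k_r*G\right).
\]

\item Write $\approx$ for equality up to an error of norm at most $Ce^{-c\omega}$ in $L^2(\R)$. By Step 2, and since $\sum_r\abs{\rho}^{r-1}\le2$,
\[
\Fou G\approx\alpha Z^{-1}(1-\rho Z)\Fou f,\qquad
\Fou g_j(\cdot,1)\approx q_j\left(1-(1-\rho Z)\sum_{r=1}^{r_j}(\rho Z)^{r-1}\right)\Fou f=q_j(\rho Z)^{r_j}\Fou f.
\]
The first relation shows that $\norm{G}_{L^2}\ge1/4$ if $\omega_1$ is large enough. The second one and \eqref{Z} show that
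\begin{equation}\label{cancel}
g_j(\cdot,1)\approx q_j\rho^{r_j}\,k_{r_j}*f\qquad(j\text{ fast}).
\end{equation}

\item The components of the observation are $o_j(t)=g_j(t-T_{p+j},1)$. The functions $f$ and $G$ are supported in $(T_p-2\ell,T_p)$. Hence $o_j=0$ on
$(0,T')$ for slow $j$. For fast $j$, the function $(k_{r_j}*f)(t-T_{p+j})$ vanishes unless
\[
t>T_{p+j}+T_p+r_j\ell-3\eta\ge\TR-\ell-4\eta\ge T',
\]
where we used \eqref{rj}. So \eqref{cancel} gives $\norm{o}_{L^2(0,T')}\le Ce^{-c\omega}$.

Finally, $w_{p+1}(T',x)=G(T'-\phi_{p+1}(x))$ for $x\in(x_1,1)$. The argument of $G$ covers $(T_p-2\ell,\TR-3\ell)$, which contains the support of
$G$. Thus $\norm{w_{p+1}(T')}_{L^2}\ge c$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of the lower bounds in Theorems \ref{thm main} and \ref{thm off}}\label{sect low end}

When $0<T<\TR$ we take $\ell=\min(\ell_0,(\TR-T)/2)$. Then $T\le T'$ and $\ell\ge c(\TR-T)$.

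\begin{enumerate}[1)]
\item Proposition \ref{prop low} gives $\Obs(T,\widetilde N)\ge ce^{c\omega}$. For fixed $T$ we have $\|\widetilde N\|_\infty\le C\sqrt\omega$, so we
can take $\omega=cR^2$. This completes the proof of Theorem \ref{thm off}.

\item Let $M=N=-R\,\Id$, and let $w^0$ be the constant vector $e_p$. The observation is $e^{-Rt}$ times that of the uncoupled system, which is
bounded and supported in $[T_n,\TR]$. Hence $\Obs(T,N)\ge ce^{RT_n}$ for every $T$, and
\begin{equation}\label{easy}
\log\Kall(T,R)\ge cR,\qquad R\ge R_0.
\end{equation}
This proves the lower bound in \eqref{main} as long as $R(\TR-T)_+$ stays below any fixed constant. We may thus assume that $T<\TR$ and that
$R\ell$ is large.

\item The coupling $\widetilde N$ vanishes on $[0,x_0]$, where $\theta_1(x_0)=\ell-\eta$, so that $x_0\ge c\ell$. Let $\psi$ be smooth and nondecreasing,
with $\psi(0)=0$, $\psi=1$ on $[x_0,1]$ and $\psi'\le C/\ell$. For $\gamma\ge1$, set
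\[
\Psi=\diag\left(e^{-\gamma\nu_1\psi},\dots,e^{-\gamma\nu_n\psi}\right),\qquad
\nu_i=\begin{cases}0&\text{if }i\le p,\\ 1&\text{if }i-p\text{ is slow},\\ 2&\text{if }i-p\text{ is fast}.\end{cases}
\]
Every nonzero entry $\widetilde n_{ik}$ has $\nu_i-\nu_k=1$. By \eqref{gauge}, $\Psi w$ therefore solves \eqref{adj} with
\begin{equation}\label{damped}
N=-\gamma\psi'\diag(\nu_1\lambda_1,\dots,\nu_n\lambda_n)+e^{-\gamma}\widetilde N.
\end{equation}
Multiplication by $\Psi$ leaves $w_p$ unchanged and decreases the observation. So we still have $\Obs(T,N)\ge ce^{c\omega}$.

Choose $\omega=e^{\gamma/2}$. Then \eqref{Nsize} gives $\norm{N}_\infty\le C\gamma/\ell$. We can thus take $\gamma=cR\ell$ and keep
$\norm{M}_\infty\le R$. For $R\ell$ large enough we obtain
\[
\log\Kall(T,R)\ge ce^{cR\ell}.
\]
Averaging this with \eqref{easy} completes the proof of Theorem \ref{thm main}.

\item It remains to justify the two remarks, in which $T\in(\Tinf,\TR)$ is fixed. The structure claimed in Remark \ref{rem examples} can be read from
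\eqref{damped}. If $\Lambda$ is smooth, then $\|\widetilde N\|_{C^k}\le C\omega^{k+1}$. Taking $\omega=e^{\gamma/(k+2)}$ instead gives
$\norm{N}_{C^k}\le C\gamma$, and we conclude as in Step 3.

As for Remark \ref{rem null}, the cost of null controllability is also nonincreasing in time. By duality it is comparable to the best constant in
$\norm{w(T)}_{L^2(0,1)}\le\Obs_0\norm{o}_{L^2(0,T)}$. By \eqref{energy}, $\Obs_0\le e^{CR}\Obs(T,N)$, which gives the upper bounds. In time $T'$,
the lower bound on $w_{p+1}(T')$ in Proposition \ref{prop low} gives $\Obs_0\ge ce^{c\omega}$ in Step 1 and $\Obs_0\ge ce^{c\omega-\gamma}$ in Step 3.
This gives the lower bounds.\qed
\end{enumerate}

\appendix

\section{The transfer matrix at most frequencies}\label{app CK}

We prove Lemma \ref{lem CK}. The bound \eqref{CK} below is a version of the estimates of Christ and Kiselev \cite{CK01}. We include a direct proof, by
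induction on dyadic scales.

\begin{enumerate}[1)]
\item Fix $s=\pm1+i\xi$ and let $\mathcal{W}(x)=Y(x,s)E(x,s)^{-1}$. Then $\mathcal{W}(0)=\Id$, $\mathcal{W}(1)=W(s)$ and $\mathcal{W}'=\mathcal{W}P$, where
\[
P_{jk}(x)=-\frac{n_{jk}(x)}{\lambda_j(x)}\,e^{s\theta_{jk}(x)},\qquad
\theta_{jk}(x)=\int_0^x\left(\frac1{\lambda_j}-\frac1{\lambda_k}\right).
\]
In particular $\norm{P}_\infty\le CR$. For an interval $I=[x,x']$, define
\[
X_I=\int_IP,\qquad Z_I=\mathcal{W}(x)^{-1}\mathcal{W}(x')-\Id-X_I,\qquad l_I=\log(1+\norm{Z_I}).
\]
If $I'$ and $I''$ are the left and right halves of $I$, then
\[
\Id+X_I+Z_I=(\Id+X_{I'}+Z_{I'})(\Id+X_{I''}+Z_{I''}),\qquad X_I=X_{I'}+X_{I''}.
\]
Consequently,
\[
1+\norm{Z_I}\le(1+\norm{Z_{I'}})(1+\norm{Z_{I''}})+\norm{X_{I'}}\norm{X_{I''}}+\norm{X_{I'}}\norm{Z_{I''}}+\norm{X_{I''}}\norm{Z_{I'}}.
\]
For $z\ge0$ we have $z/(1+z)\le\min(1,\log(1+z))\le\sqrt{\log(1+z)}$. Factoring out the first term and taking logarithms, we get
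\begin{equation}\label{halves}
l_I\le l_{I'}+l_{I''}+\norm{X_{I'}}\norm{X_{I''}}+\norm{X_{I'}}\sqrt{l_{I''}}+\norm{X_{I''}}\sqrt{l_{I'}}.
\end{equation}

\item Let $u_k=(\sum_Il_I)^{1/2}$ and $G_k=(\sum_I\norm{X_I}^2)^{1/2}$, where $I$ runs over the dyadic subintervals of $[0,1]$ of length $2^{-k}$. Summing
\eqref{halves} and using the Cauchy--Schwarz inequality,
\[
u_k^2\le u_{k+1}^2+\tfrac12G_{k+1}^2+G_{k+1}u_{k+1}\le(u_{k+1}+G_{k+1})^2.
\]
Let $k_0$ satisfy $2^{k_0}\ge R$. If $\abs{I}=2^{-k_0}$, the Picard series gives $\norm{Z_I}\le CR^2\abs{I}^2$. Hence $u_{k_0}\le CR2^{-k_0/2}$, and
\begin{equation}\label{CK}
\log(1+\norm{W(s)-\Id})\le G_0+u_0^2\le G_0+\left(CR2^{-k_0/2}+\sum_{k=1}^{k_0}G_k\right)^2.
\end{equation}

\item Let $G(\xi)$ be the sum of the $G_k$ over $0\le k\le k_0$ and over both choices of $s=\pm1+i\xi$. On these lines, $\norm{A-\Id}$ and $\norm{B-\Id}$
are at most $C\norm{W-\Id}$. Since $\log(1+Cz)\le C\log(1+z)$ for $C\ge1$, \eqref{CK} gives
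\[
h\le CR^22^{-k_0}+C(G+G^2).
\]
We fix $k_0\le C\log R$ such that the first term is at most $\kappa/2$. On $\ens{h>\kappa}$ we then have $G\ge c$, and therefore $h\le CG^2$.

\item Since $N$ is off-diagonal, \eqref{Gamma} gives $|\theta_{jk}'|\ge\Gamma^{-3}$ for every nonzero entry $n_{jk}$. After the change of variable
$x\mapsto\theta_{jk}(x)$, Plancherel's theorem yields
\[
\int_\R\norm{X_I}^2d\xi\le C\int_I\norm{N(x)}^2dx\le CR^2\abs{I}.
\]
Thus $\norm{G_k}_{L^2(\R)}\le CR$ for every $k$, and $\int_\R G^2\le C(k_0+1)^2R^2\le CR^2\log^2R$.\qed
\end{enumerate}

\section{Construction of the chirps}\label{app chirp}

We prove Lemma \ref{lem chirp}. Fix $\zeta\in C_c^\infty(-1,1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-1/2,1/2]$.

\begin{enumerate}[1)]
\item Let
\[
\chi(\xi)=\frac1{\sqrt{\pi\omega}}\int_\omega^{5\omega}e^{-(\xi-\nu)^2/\omega}\,d\nu\in[0,1].
\]
For $\xi\in[2\omega,4\omega]$, both $1-\chi(\xi)$ and $\chi(-\xi)$ are at most $e^{-\omega}$. Define $\varphi$ by
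$\Fou\varphi(\xi)=e^{i\beta\xi^2/\omega}\chi(\xi)$. Fourier inversion gives $\norm{\varphi}_{C^d}\le C_d\,\omega^{d+1}$. Computing a Gaussian integral, we find
\[
\varphi(t)=\frac1{2\pi\sqrt{1-i\beta}}\int_\omega^{5\omega}
\exp\left(i\nu t+\frac{i\beta\nu^2}{\omega}-\frac{\omega\,(t+2\beta\nu/\omega)^2}{4(1-i\beta)}\right)d\nu.
\]
The integrand has modulus at most $\exp(-\omega(t+2\beta\nu/\omega)^2/8)$. Integrating this over $\nu\in\R$ gives
$\abs{\varphi}\le C\sqrt\omega/\abs{\beta}$. Moreover $\abs{2\beta\nu/\omega}\le1/4$ for $\nu\in[\omega,5\omega]$, so that
\[
\abs{\varphi(t)}\le\omega\,e^{-\omega t^2/32},\qquad\abs{t}\ge1/2.
\]
Set $k^\beta=2\zeta\re\varphi$. By the last estimate, uniformly in $\xi$ and $\beta$,
\[
\Fou k^\beta(\xi)=\Fou\varphi(\xi)+\overline{\Fou\varphi(-\xi)}+O(e^{-c\omega}).
\]
This proves (i), after decreasing $c$ and taking $\omega_0$ large.

\item The function $e^{3i\omega t-\omega t^2}$ has $L^2$ norm $(\pi/(2\omega))^{1/4}$, and its Fourier transform is
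$\sqrt{\pi/\omega}\,e^{-(\xi-3\omega)^2/(4\omega)}$. Multiplying it by $\zeta$ changes it by $O(e^{-c\omega})$ in $L^2$. After normalization we obtain the
function $f_0$ of (ii).\qed
\end{enumerate}

\end{document}
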